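\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\inter}{\operatorname{int}}
\begin{document}

\title{The Number of Feedback Intervals Needed to Approach the Invariance
Pressure of a Scalar Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }Inner invariance pressure is an infimum of feedback
pressures of invariant open covers. The speed of this approximation is
determined for unstable scalar linear systems $x_{t+1}=ax_t+u_t$ with potential
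$|u|^p$. Among covers by intervals whose overlap has measure at most
$\varepsilon$, the least number of intervals giving an error of at most
$\varepsilon$ is shown to be of order $\log\log(1/\varepsilon)$. If $a$ is large
enough in terms of $p$, for instance if $p=1$ and $a>4$, the leading constant is
$(\lceil a\rceil-1)/\log(1+p)$. The order is also found for flatter potentials.

\section{Introduction\label{Section1}}

This paper asks how large an invariant cover must be if its feedback pressure is
to be close to the invariance pressure, and answers the question for covers by
intervals of a scalar linear system. Invariant open covers and their entropy go
back to Nair, Evans, Mareels and Moran \cite{NEMM04}. Colonius, Kawan and Nair
\cite{CKN13} identified the infimum over all covers with inner invariance
entropy, and Colonius, Santana and Cossich \cite[Theorem 11]{CSC19} proved the
corresponding equality for invariance pressure, where the control values carry a
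cost. Later formulas for the pressure of hyperbolic linear systems are given in
Colonius, Cossich and Santana \cite{CCS20,CCS19}. These results concern the value
of the infimum. For the scalar system of \cite[Example 18]{CSC19}, the estimate
behind \cite[Theorem 11]{CSC19} guarantees an error $\varepsilon$ only for covers
whose size is exponential in $1/\varepsilon$ (see Remark \ref{rem:spanning}).

The closest earlier work is on quantized stabilization. The logarithmic
quantizers of Elia and Mitter \cite{EM01} reach an $\varepsilon$-neighborhood of
the origin with a number of intervals of order $\log(1/\varepsilon)$. Fagnani and
Zampieri \cite{FZ03,FZ05} and Fagnani \cite{Fag04} showed that a chaotic closed
loop does this for almost all initial states with boundedly many intervals. They
also nested such feedbacks and proved lower bounds relating the number of
intervals, the contraction and the mean entrance time. Delvenne \cite{Del06}
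showed that these bounds can be beaten if the quantization sets need not be
intervals. A numerical approach to small invariant partitions is due to Yuceel,
Tchalakov and Mitra \cite{YTM26}. Pressure differs from the criteria in these
papers, since it accounts for all orbits, including those which stay on a chaotic
repeller forever. We know of no earlier lower bound for the size of a cover in
terms of the error in its pressure.

The main result concerns $x_{t+1}=ax_t+u_t$, $a>1$, $|u_t|\leq1$, on a strongly
invariant interval $[-b,b]$ with potential $|u|^p$, $p>0$. Consider invariant
covers by intervals, with any sampling time, whose pressure is within
$\varepsilon$ of the infimum and whose overlap has measure at most $\eta$. Put
$\delta=\max(\varepsilon,\eta)$. The least possible number of intervals is of
order $\log\log(1/\delta)$ as $\delta\to0$. If $a$ is large enough in terms of
$p$, it equals
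\[
\frac{\lceil a\rceil-1}{\log(1+p)}\,\log\log\frac1\delta
+O\Bigl(\log\log\log\frac1\delta\Bigr)
\]
(see Theorem \ref{thm:sharp}). For the potential $|u|$ of \cite{CSC19} this holds
for all $a>4$, and for $u^2$ it holds for all $a>3$. Theorem \ref{thm:order}
gives the order for all $a>1$ and all even potentials which are monotone on
$[0,1]$, vanish only at $0$ and are bounded by a power of $|u|$. Both theorems
include partitions into intervals, that is, memoryless quantizers. The lower
bounds fail if the overlap is unrestricted or the cells may be disconnected
(see Remark \ref{rem:necessary}).

For the upper bound we nest chaotic feedbacks, as Fagnani and Zampieri do, and
choose the scales so that the entropy lost through each hole pays for the
controls used around it. The resulting repeated powers resemble those in the
pricing problem of Kleinberg and Leighton \cite{KL03}. The lower bound uses a
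weighted growth estimate for short intervals, in the tradition of Lasota and
Yorke \cite{LY73} and Chernov \cite{Che99}. For a fixed expanding map the effect
of a small hole is well understood, cf.\ Keller and Liverani \cite{KL09}. Here
the estimates have to be uniform over all maps with a given number of branches,
however closely their discontinuities cluster.

Section \ref{Section2} fixes the setting and shows that no finite cover attains
the infimum. Section \ref{Section3} constructs small covers. Section
\ref{Section4} proves a lower bound of the same order, and Section \ref{Section5}
treats the leading constant.

\section{Feedback pressure for scalar linear systems\label{Section2}}

In this section we recall feedback pressure and define the number to be
estimated. We consider
\begin{equation}
x_{t+1}=ax_t+u_t,\quad u_t\in U=[-1,1],\quad Q=[-b,b], \label{sys}
\end{equation}
where $a>1$ and $0<b<1/(a-1)$. Solutions are written $\varphi(t,x,\omega)$, and
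$|J|$ is the length of an interval $J$. We put
\[
\nu:=\lceil a\rceil-1,\quad\text{so that}\quad1\leq\nu<a\leq\nu+1.
\]
The potential $f\in C(U,\mathbb{R})$ is always assumed to satisfy, for some
$p>0$,
\begin{equation}
f\text{ is even, nondecreasing on }[0,1],\text{ and }0<f(s)\leq s^p
\text{ for }s\in(0,1]. \label{pot}
\end{equation}
For $\omega=(u_0,\ldots,u_{n-1})$ let $(S_nf)(\omega)=\sum_{t<n}f(u_t)$.

\begin{definition}
An \textbf{interval cover} $\mathcal{C}=(\mathcal{A},\tau,G)$ consists of a
finite cover $\mathcal{A}$ of $Q$ by subintervals, called cells, a time
$\tau\in\mathbb{N}$ and a map $G:\mathcal{A}\to U^\tau$ with
$\varphi(t,A,G(A))\subset Q$ for $A\in\mathcal{A}$ and $1\leq t\leq\tau$. It is
open if its cells are open in $Q$, and it is a partition if they are disjoint.
Its \textbf{overlap} $\ov(\mathcal{C})$ is the Lebesgue measure of the set of
points lying in at least two cells.
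\end{definition}

A word $\alpha=(A_0,\ldots,A_{n-1})\in\mathcal{A}^n$ determines the control
$\omega(\alpha)\in U^{n\tau}$ obtained by concatenating the $G(A_i)$, and the set
\[
B_n(\alpha)=\{x\in Q;\ \varphi(i\tau,x,\omega(\alpha))\in A_i
\text{ for }0\leq i<n\}.
\]
Following \cite[Section 2.2]{CSC19}, let $q_n(f,Q,\mathcal{C})$ be the minimum of
$\sum_{\omega\in\omega(\mathcal{W})}e^{(S_{n\tau}f)(\omega)}$ over all
$\mathcal{W}\subset\mathcal{A}^n$ for which the sets $B_n(\alpha)$,
$\alpha\in\mathcal{W}$, cover $Q$. Concatenation of words shows that $q_n$ is
submultiplicative, whether or not the cells are open. The feedback pressure and
the \textbf{excess} of $\mathcal{C}$ are
\[
P_{fb}(f,Q,\mathcal{C})=\lim_{n\to\infty}\frac{1}{n\tau}
\log q_n(f,Q,\mathcal{C}),\qquad
\ex(\mathcal{C}):=P_{fb}(f,Q,\mathcal{C})-\log a.
\]
The number $\log a$ is the inner invariance pressure $P_{int}(f,Q)$. For
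$f(u)=|u|$ this is \cite[Example 18]{CSC19}. In general it follows from Lemma
\ref{lem:volume} and Proposition \ref{prop:nested} below.

\begin{definition}
For $\varepsilon,\eta>0$ let $\kappa(\varepsilon,\eta)$ be the least number of
cells of an open interval cover with $\ex(\mathcal{C})\leq\varepsilon$ and
$\ov(\mathcal{C})\leq\eta$. Let $\kappa(\varepsilon,0)$ be the least number of
cells of a partition with $\ex(\mathcal{C})\leq\varepsilon$.
\end{definition}

Note that $\tau$ is not restricted. For a partition, the control is a function of
the sampled state. On an overlap, the minimization in $q_n$ may select the
control using the initial state and the time.

\begin{lemma}
\label{lem:volume}Let $\mathcal{S}\subset U^n$ be finite and let
$\chi:Q\to[0,\infty)$ be measurable. Suppose that for each $x\in Q$ some
$\omega\in\mathcal{S}$ satisfies $\varphi(n,x,\omega)\in Q$ and
$e^{(S_nf)(\omega)}\geq\chi(x)$. Then
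\[
\sum_{\omega\in\mathcal{S}}e^{(S_nf)(\omega)}\geq\frac{a^n}{2b}\int_Q\chi(x)\,dx
\quad\text{and}\quad\#\mathcal{S}\geq a^n.
\]
\end{lemma}

\begin{proof}
For fixed $\omega$, the points $x$ with $\varphi(n,x,\omega)\in Q$ form an
interval of length $2ba^{-n}$. Both assertions follow by summing over
$\mathcal{S}$.
\end{proof}

\begin{proposition}
Every interval cover has positive excess.
\end{proposition}

\begin{proof}
Let $k=\#\mathcal{A}$. A covering family of words of length $n$ yields at least
$a^{n\tau}$ distinct controls. For small $\theta>0$ and large $n$, at most
$\sum_{i\leq\theta n}\binom{n}{i}k^i\leq a^{n\tau}/2$ of them have $\theta n$ or
fewer nonzero blocks $G(A)$. Each nonzero block has cost at least some $c>0$.
Hence $q_n\geq\frac12a^{n\tau}e^{c\theta n}$.
\end{proof}

\begin{remark}
\label{rem:spanning}The proof of \cite[Theorem 11]{CSC19} turns a spanning set
$\mathcal{S}\subset U^\tau$ into a cover with time $\tau$ and bounds its pressure
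by $\frac1\tau\log\sum_{\omega\in\mathcal{S}}e^{(S_\tau f)(\omega)}$. States with
$|x|\geq b(a+1)/(2a)$ require $|u_0|\geq(a-1)b/2$. By Lemma \ref{lem:volume} the
bound is therefore at least $\log a+c/\tau$ with $c>0$ independent of $\tau$. It
certifies excess $\varepsilon$ only if $\tau\geq c/\varepsilon$, and then the
cover has at least $a^{c/\varepsilon}$ cells.
\end{remark}

The answer will be expressed through the increasing map $g(s):=sf(s)$ on $[0,1]$
and its iterates $g^{\circ j}$. For $\delta>0$ let
\[
N_f(\delta):=\min\{j\geq0;\ g^{\circ j}(1/2)\leq\delta\}.
\]
By (\ref{pot}), $N_f(\delta)\to\infty$ as $\delta\to0$, and
\begin{equation}
g^{\circ j}(s)\leq s^{(1+p)^j}\quad\text{for }s\in[0,1]. \label{iter}
\end{equation}

\section{Upper bounds for the number of cells\label{Section3}}

In this section we construct covers with $\tau=1$ whose cells are all mapped into
$\inter Q$. Fix $s_1\in(0,1/2]$ with $6s_1<b$ and $a^2f(s_1)<a-\nu$, and put
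\[
s_{j+1}:=as_jf(s_j),\qquad d_j:=s_j/a^2,\qquad Q_j:=[0,ad_j).
\]
Then $d_{j+1}/d_j=af(s_j)<1-\nu/a$ for all $j$.

\begin{proposition}
\label{prop:nested}There is $C_0$ such that for every $L\in\mathbb{N}$ some
partition with at most $\nu L+C_0$ cells has excess at most $f(s_L)$. The same
bounds are met by open interval covers with arbitrarily small overlap.
\end{proposition}

\begin{proof}
\underline{Step 1:} We define the feedback on $Q_1$. Let
$R_j=\nu\sum_{i=j}^Ld_i$ and $R_{L+1}=0$. Comparison with a geometric series
gives $\nu d_j\leq R_j<ad_j$ for $j\leq L$. Divide each $[R_{j+1},R_j)$ into
$\nu$ half-open cells of length $d_j$, and add the cell $[R_1,ad_1)$. On the cell
with left endpoint $y$ use the control $-ay$. The closed loop is thus
$T(x)=a(x-y)$.

The interval $[R_j,ad_j)$ has length at most $(a-\nu)d_j\leq d_j$ and is an
initial part of one cell. Hence every $x\in Q_j$ has distance less than $d_j$
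from the left endpoint of its cell. It follows that $T(Q_j)\subset Q_j$. The
controls used on $Q_j$ satisfy $|u|\leq a^2d_j=s_j$.

\underline{Step 2:} We steer $Q\setminus Q_1$ into $Q_1$. Let
$\Delta=1-(a-1)b>0$ and $z=ad_1/2$. Divide $Q\setminus Q_1$ into cells of length
at most $h$, where $(a+1)h<\min(z,\Delta/2)$. In each cell choose a point $y$,
let $y'$ be the point of $[y-\Delta,y+\Delta]$ nearest to $z$, and use the
control $y'-ay\in U$. The closure of the cell is mapped into $[y'-ah,y'+ah]$.
This interval lies in the interior of the convex hull of $Q_1\cup\{y\}$, hence in
$\inter Q$. If $y'=z$, it lies in $Q_1$. Otherwise
$|T(x)-z|\leq|x-z|-\Delta/2$ on the cell. So all orbits enter $Q_1$ in bounded
time. The number of these cells does not depend on $L$.

\underline{Step 3:} We estimate the pressure. Constants in this step may depend
on $L$. Fix $j\leq L$ and consider the itineraries of length $t$ of those orbits
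for which $x_0,\ldots,x_{t-1}\in Y_j:=[R_{j+1},ad_j)$. For each itinerary the
possible values of $x_t$ form an interval $[0,y)$ with $y\leq ad_j$. This follows
by induction, starting from $Q_j$ for $t=0$, since $[0,y)\cap Y_j$ is a union of
initial parts of cells. Let $n_t$ be the number of itineraries and $l_t$ the sum
of the corresponding lengths $y$.

Suppose that $j<L$. Then $R_{j+1}\geq d_{j+1}=f(s_j)ad_j\geq f(s_j)y$, so
\[
l_{t+1}=a\sum\max(y-R_{j+1},0)\leq a(1-f(s_j))\,l_t\leq ae^{-f(s_j)}l_t.
\]
An itinerary can be continued only if $y>R_{j+1}$, and then in at most $\nu+1$
ways. Hence $n_{t+1}\leq(\nu+1)l_t/R_{j+1}$. Each itinerary has weight
$e^{S_tf}\leq e^{tf(s_j)}$, so their total weight is $O(a^t)$.

For $j=L$ we have $l_{t+1}=al_t$ and $n_{t+1}\leq n_t+l_t/d_L$. Thus
$n_t=O(a^t)$, which is R\'enyi's estimate \cite{Ren57}, and the total weight is
$O(a^te^{tf(s_L)})$.

After entering $Q_1$, an orbit passes in order through the sets
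$Q_j\setminus Q_{j+1}\subset Y_j$, $j<L$, and $Q_L=Y_L$. It may skip some of them
or stay in one forever. Summing over the times spent in these sets, we find that
all itineraries of length $n$ have total weight $O(n^La^ne^{nf(s_L)})$. So the
excess is at most $f(s_L)$.

Finally, the closures of all cells are mapped into $\inter Q$. The cells can
therefore be enlarged slightly to distinct intervals open in $Q$. The same words
still cover $Q$, so the excess does not increase.
\end{proof}

Next we show that an overlap of size $s_L$ can replace all finer scales.

\begin{proposition}
\label{prop:overlap}For all $L\in\mathbb{N}$ and $\varepsilon>0$ there is an open
interval cover with at most $\nu L+C_0+(2\nu+1)^2$ cells, overlap at most $13s_L$
and excess at most $\varepsilon$.
\end{proposition}

\begin{proof}
For $h>0$ and $|x|<h$ let $T_h(x)=ax-ih$, where $i$ is $ax/h$ rounded towards
zero. Then $|i|\leq\nu$ and $|T_h(x)|<h$. On each half of $(-h,h)$ this map is a
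rescaled copy of $T|_{Q_L}$, so it has $O(a^t)$ itineraries of length $t$.

Let $h=ad_L$ and $\zeta=a^{-n_0}h$ with $n_0\in\mathbb{N}$. To the open cover of
Proposition \ref{prop:nested} add the cells
\[
A_u=\{x;\ |ax+u|<4h\}\subset(-6h,6h),\qquad
u=ih+i'\zeta,\quad i,i'\in\{-\nu,\ldots,\nu\},
\]
with $G(A_u)=u\in U$. We can arrange that the old cells differ from the new ones
and that the overlap is at most $12h+s_L\leq13s_L$.

For $x\in Q_L$ put $y_t=T_h^t(x)$ and $z_t=T_\zeta^t(a^{-n_0}y_{n_0})$. By
linearity,
\[
x_t:=y_t+z_t-a^{t-n_0}y_{n_0},\qquad0\leq t\leq n_0,
\]
is a solution with controls $u_t$ of the above form. It satisfies $x_0=x$,
$|x_t|<3h$ and $|x_{n_0}|=|z_{n_0}|<\zeta$. In particular, $x_t\in A_{u_t}$ for
$t<n_0$.

Now assign a word to each initial state as follows. Apply $T$ until the orbit
enters $Q_L$, if it ever does, then use these $n_0$ steps, and afterwards apply
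$T_\zeta$. The count in Step 3 above bounds the excess by $f(\nu\zeta)$. This is
at most $\varepsilon$ for large $n_0$.
\end{proof}

\begin{corollary}
\label{cor:upper}There is $C$ such that
$\kappa(\varepsilon,\eta)\leq2\nu N_f(\delta)+C$ whenever $\varepsilon>0$,
$\eta\geq0$ and $\delta:=\max(\varepsilon,\eta)\leq1/13$. For $f(u)=|u|^p$ one has
\[
\kappa(\varepsilon,\eta)\leq\frac{\nu}{\log(1+p)}\log\log\frac1\delta+C.
\]
\end{corollary}

\begin{proof}
Let $L$ be minimal with $s_L\leq\delta^{\max(2,1/p)}$. Then $f(s_L)\leq\delta$
and $13s_L\leq\delta$. Use Proposition \ref{prop:nested} if $\delta=\varepsilon$
and Proposition \ref{prop:overlap} otherwise. Since $a^2f(s_1)\leq1$, we have
$s_{j+2}\leq g(s_j)$, and (\ref{iter}) yields $L\leq2N_f(\delta)+O(1)$. For
$f(u)=|u|^p$ we have $a^{1/p}s_j=(a^{1/p}s_1)^{(1+p)^{j-1}}$ with
$a^{1/p}s_1<1$, which gives the second bound.
\end{proof}

\begin{remark}
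\label{rem:necessary}With $L=1$, Proposition \ref{prop:overlap} gives arbitrarily
small excess with a bounded number of intervals. So a lower bound has to involve
the overlap. It also needs connected cells, as in \cite{Del06}. Indeed, with the
same control values, apply $T_\zeta$ on $(-\zeta,\zeta)$ and elsewhere choose a
value which starts a shortest path in $Q$ to this interval. These paths have
bounded length. The level sets of this feedback are boundedly many disjoint sets,
and the excess, defined by the same formula, is at most $f(\nu\zeta)$.
\end{remark}

\section{Lower bounds for the number of cells\label{Section4}}

In this section we show that the order in Corollary \ref{cor:upper} is optimal.
The idea is that intervals grow under the closed loop except at a few scales. If
two such scales are too far apart, the orbits which remain at the larger one
already produce too much pressure.

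Here and in Section \ref{Section5} we fix an arbitrary interval cover
$\mathcal{C}=(\mathcal{A},\tau,G)$ and $\delta\in(0,2b)$ with
$\ex(\mathcal{C})\leq\delta$ and $\ov(\mathcal{C})\leq\delta$. Let
$k=\max(\#\mathcal{A},k_0)$, where $k_0$ is a sufficiently large integer
depending only on $a,b,f,p$. Put $\beta=a^\tau$. Each cell has length at most
$2b/\beta$, hence $a\leq\beta\leq k$. Let $m_0$ be the least integer with
$a^{m_0}\geq4$, and set
\[
m=m_0k,\qquad\gamma=1-\frac1k,\qquad H=(2k)^m,\qquad K=H^k.
\]
Since $\nu<a$ and $m\gamma=m-m_0$, for large $k_0$ we have
\begin{equation}
\max\{(2km+1)\nu^m,\,2^k\}\leq\tfrac18\beta^{m\gamma},\qquad
\max\{m\tau,\beta^m\}\leq H,\qquad10H^2\leq K. \label{par}
\end{equation}

\subsection{Regular scales}

Let $E$ be the set of endpoints of the cells, so $\#E\leq2k$. An \textbf{atom} is
a component of $Q\setminus E$ which lies in exactly one cell. There are at most
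$2k$ atoms, and the complement of their union in $Q$ has measure at most
$\delta$. Since cells are intervals, the atoms of any one cell are consecutive in
the left-to-right order.

If the atom $I$ lies in the cell $A$ and $G(A)=(u_0,\ldots,u_{\tau-1})$, its
displacement and its cost are
\[
v(I)=\sum_{t<\tau}a^{\tau-1-t}u_t,\qquad c(I)=\sum_{t<\tau}f(u_t).
\]
Let $\sigma\in(0,1]$. If $c(I)<f(\sigma)$, then all $|u_t|<\sigma$, so
$|v(I)|<\sigma k/(a-1)\leq K\sigma/2$. Thus
\begin{equation}
c(I),c(I')<f(\sigma)\quad\text{implies}\quad|v(I)-v(I')|<K\sigma. \label{cost}
\end{equation}

Define $T(x)=\beta x+v(I)\in Q$ for $x$ in an atom $I$, and leave $T$ undefined
elsewhere. An $n$-cylinder is a nonempty set
$Z=\bigcap_{t<n}T^{-t}I_t$ with atoms $I_t$, and its cost is
$c(Z)=\sum_{t<n}c(I_t)$. The $n$-cylinders are disjoint open intervals. A point
of $Z$ belongs to $B_n(\alpha)$ for exactly one word $\alpha$, and
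$(S_{n\tau}f)(\omega(\alpha))=c(Z)$. Hence Lemma \ref{lem:volume} gives
\begin{equation}
q_n(f,Q,\mathcal{C})\geq\frac{\beta^n}{2b}
\sum_{Z\ n\text{-cylinder}}e^{c(Z)}|Z|. \label{cyl}
\end{equation}
There are at most $H$ cylinders of order $m$. The points of $Q$ lying in none of
them have measure at most $\delta\sum_{t<m}(2k)^t\leq H\delta$.

\begin{definition}
Let $\mathcal{I}$ be a set of atoms. A number $s>0$ is \textbf{regular for
$\mathcal{I}$} if, for every open interval $J\subset Q$ of length $s$, at most
$\beta^{m\gamma}/8$ of the $m$-cylinders $Z$ built from atoms in $\mathcal{I}$
satisfy $|Z\cap J|\geq s/K$. It is called regular if this holds for the set of
all atoms.
\end{definition}

We call $Z$ long if $|Z\cap J|\geq s/K$. A regular number is regular for every
$\mathcal{I}$. Since $HK^{-1/k}=1$, regularity for $\mathcal{I}$ implies
\begin{equation}
\sum_{Z\text{ built from }\mathcal{I}}\Bigl(\frac{|Z\cap J|}{s}\Bigr)^{1/k}
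\leq\tfrac18\beta^{m\gamma}+1\leq\tfrac14\beta^{m\gamma}. \label{reg}
\end{equation}
The next two lemmas restrict the scales at which regularity can fail.

\begin{lemma}
\label{lem:few}The numbers which are not regular lie in a union of at most $4m$
intervals of the form $[d/K^2,K^2d]$, $d>0$.
\end{lemma}

\begin{proof}
Suppose that no $m_0$-cylinder has length in $[s/K,Ks]$, and let $|J|=s$. A long
$m$-cylinder is described by a sequence of $k$ cylinders of order $m_0$. Each of
them has length at least $s/K$, hence greater than $Ks$. Once the first $i$ are
chosen, $T^{im_0}$ maps the corresponding part of $J$ onto an interval of length
at most $\beta^ms\leq Ks$. This leaves at most two choices for the next one. So
there are at most $2^k$ long cylinders, and $s$ is regular by (\ref{par}).

Let $E^*$ consist of those one-sided limits $T^i(e\pm)$, $e\in E$,
$1\leq i\leq m_0$, which are defined. Then $\#E^*\leq4m$. For an $m_0$-cylinder
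$Z$, both endpoints of $T^{m_0}Z$ belong to $E^*$. Therefore
$d\leq\beta^{m_0}|Z|\leq4md$ for some distance $d$ between consecutive points of
$E^*$, and so $|Z|\in[d/K,Kd]$. There are fewer than $4m$ such distances, and the
assertion follows.
\end{proof}

\begin{lemma}
\label{lem:witness}If $s$ is not regular for $\mathcal{I}$, then $\mathcal{I}$
contains $\nu+1$ atoms which meet a common interval of length $Ks$, have lengths
at least $s/K^2$, and have displacements differing pairwise by at least $s/K^2$.
\end{lemma}

\begin{proof}
Put $h=s/K^2$ and suppose that there are no such atoms. For each closed interval
$V$ of length $Ks$, consider the displacements of the atoms in $\mathcal{I}$
which meet $V$ and have length at least $h$. Fix a maximal subset $D(V)$ of these
numbers with mutual distances at least $h$. Then $\#D(V)\leq\nu$, and each of the
displacements is within $h$ of $D(V)$.

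Let $|J|=s$ and let $Z$ be a long cylinder with atoms
$I_0,\ldots,I_{m-1}\in\mathcal{I}$. All $I_t$ have length at least $s/K\geq h$.
We construct affine maps $\Phi_t$ of slope $\beta^t$, starting with the identity
$\Phi_0$, such that
\[
|T^tx-\Phi_t(x)|\leq t\beta^th\quad\text{for }x\in Z.
\]
Given $\Phi_t$ with $t<m$, let $V_t$ be the closed interval of length $Ks$ with
the same midpoint as $\Phi_t(J)$. Since $\beta^t(s/2+th)\leq Ks/2$, it contains
$T^t(Z\cap J)$ and therefore meets $I_t$. Choose $v_t\in D(V_t)$ within $h$ of
$v(I_t)$ and set $\Phi_{t+1}=\beta\Phi_t+v_t$. The required estimate follows.

The interval $V_t$ depends only on $J$ and $v_0,\ldots,v_{t-1}$. Hence at most
$\nu^m$ sequences $(v_t)$ occur. Fix one of them. The left endpoint of $Z\cap J$
is either that of $J$, or it is sent into $E$ by the affine extension of $T^t|_Z$
for some $t<m$. In the second case it is within $mh$ of one of the at most $2km$
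points $\Phi_t^{-1}(e)$, $e\in E$, $t<m$. For distinct long cylinders these left
endpoints are at least $s/K>2mh$ apart. So there are at most $(2km+1)\nu^m$ long
cylinders in all, and $s$ is regular for $\mathcal{I}$ by (\ref{par}).
\end{proof}

\subsection{An estimate for the feedback pressure}

The following proposition is the central estimate. It bounds the length of a
range of regular scales.

\begin{proposition}
\label{prop:gap}Let $r\geq K\delta$, $0<\ell\leq\min(1,b)$ and $0<w\leq1/2$.
Assume that

(i) every $s\in[r,\ell)$ is regular;

(ii) every $s\geq r$ is regular for the set of atoms of cost less than $w$.

\noindent Then $(r/\ell)^\gamma>w/K$.
\end{proposition}

\begin{proof}
Suppose that $(r/\ell)^\gamma\leq w/K$. In particular, $r<\ell$. Give an
$m$-cylinder $Z$ the weight $W_Z=1$ if all its atoms have cost less than $w$, and
$W_Z=e^w$ otherwise. Thus $W_Z\leq\min(2,e^{c(Z)})$. Put $\xi=w/H$, so that
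$\gamma+\xi\leq1$, and let
\[
\psi(s)=s^{1+\xi}-r^{\gamma+\xi}s^{1/k}
=s^{1+\xi}\bigl(1-(r/s)^{\gamma+\xi}\bigr),\qquad\psi_+=\max(\psi,0).
\]
We will show that every open interval $J\subset Q$ satisfies
\begin{equation}
\beta^{-m}\sum_ZW_Z\,\psi_+\bigl(|T^m(Z\cap J)|\bigr)
\geq(1+\xi/4)\,\psi_+(|J|), \label{sub}
\end{equation}
where the sum runs over the $m$-cylinders meeting $J$. This is clear if
$s:=|J|\leq r$, so let $s>r$. Write
\[
\pi_Z=|Z\cap J|/s,\qquad s_Z=|T^m(Z\cap J)|=\beta^m\pi_Zs,\qquad
y=(r/s)^{\gamma+\xi}.
\]
The proportion of $J$ lost to the overlap is
$\rho:=1-\sum_Z\pi_Z\leq H\delta/s\leq(H/K)(r/s)\leq y/4$.

\underline{Step 1:} We estimate the first term of $\psi$. Let
$Y_Z=W_Z^{1/\xi}\beta^m\pi_Z$. Apply (ii) and (\ref{reg}) to the cylinders of
weight $1$, and note that $W_Z^{1/\xi}=e^H$ for the others. This gives
\[
\sum_Z\pi_ZY_Z^{-\gamma}=\beta^{-m\gamma}\sum_ZW_Z^{-\gamma/\xi}\pi_Z^{1/k}
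\leq\tfrac14+He^{-\gamma H}\leq\tfrac12.
\]
For $Y>0$ one has $Y^\xi\geq1+\xi\log Y\geq1+\frac\xi\gamma(1-Y^{-\gamma})$.
Hence
\begin{align*}
\beta^{-m}\sum_ZW_Zs_Z^{1+\xi}=s^{1+\xi}\sum_Z\pi_ZY_Z^\xi
&\geq s^{1+\xi}\Bigl((1-\rho)\Bigl(1+\frac\xi\gamma\Bigr)
-\frac{\xi}{2\gamma}\Bigr)\\
&\geq s^{1+\xi}\Bigl(1+\frac\xi2-\frac y2\Bigr).
\end{align*}

\underline{Step 2:} For the second term we have
\[
\beta^{-m}\sum_ZW_Zs_Z^{1/k}\leq2s^{1/k}\beta^{-m\gamma}\sum_Z\pi_Z^{1/k}
\leq\theta s^{1/k}.
\]
Here one can take $\theta=1/2$ if $s<\ell$, by (i) and (\ref{reg}), and
$\theta=2H$ in any case. Together with Step 1 this yields
\[
\beta^{-m}\sum_ZW_Z\psi(s_Z)\geq
s^{1+\xi}\Bigl(1+\frac\xi2-\Bigl(\theta+\frac12\Bigr)y\Bigr).
\]
If $s<\ell$, the last factor is $1+\xi/2-y\geq(1+\xi/4)(1-y)$. If $s\geq\ell$,
then $y\leq(r/\ell)^\gamma\leq w/K$, so $(2H+\frac12)y\leq\xi/4$ by (\ref{par}),
and the factor is at least $1+\xi/4$. Since $\psi_+\geq\psi$, inequality
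(\ref{sub}) follows in both cases.

\underline{Step 3:} Iterate (\ref{sub}) $n$ times, starting with $J=\inter Q$.
Since $\psi_+(s)\leq(2b)^\xi s$ for $s\leq2b$, we obtain
\[
(1+\xi/4)^n\psi(2b)\leq(2b)^\xi\sum_{Z\ nm\text{-cylinder}}e^{c(Z)}|Z|.
\]
Here $\psi(2b)>0$. Now (\ref{cyl}) and (\ref{par}) imply
\[
\ex(\mathcal{C})\geq\frac{\log(1+\xi/4)}{m\tau}\geq\frac{w}{8H^2}\geq\frac wK
\geq\Bigl(\frac r\ell\Bigr)^\gamma\geq r>\delta,
\]
which contradicts the choice of $\delta$.
\end{proof}

We can now determine the order of $\kappa$.

\begin{theorem}
\label{thm:order}Consider system (\ref{sys}) with a potential satisfying
(\ref{pot}). There are $c,C,\delta_0>0$ such that
\[
c\,N_f(\delta)\leq\kappa(\varepsilon,\eta)\leq C\,N_f(\delta)
\]
for all $\varepsilon>0$ and $\eta\geq0$ with
$\delta:=\max(\varepsilon,\eta)\leq\delta_0$.
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{cor:upper}. For the lower bound take
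$\mathcal{C}$ and $k$ as above, and define
\[
\ell_0=1/K,\qquad r_i=g(\ell_i^4)^2,\qquad\ell_{i+1}=g(\ell_i^4)^3.
\]
Then $\ell_{i+1}\leq r_i/K^4$ and $r_i<\ell_i\leq1/K$.

\textbf{Claim:} If $\delta\leq\ell_{i+1}$, then some number in $[r_i,\ell_i)$ is
not regular.

Otherwise, apply Proposition \ref{prop:gap} with $r=r_i$, $\ell=\ell_i$ and
$w=f(\ell_i^4)$. These numbers are admissible for large $k_0$, and (i) holds by
assumption. It remains to check (ii) for $s\geq\ell_i$. By (\ref{cost}), atoms of
cost less than $w$ have displacements differing by less than
$K\ell_i^4\leq s/K^2$. So (ii) follows from Lemma \ref{lem:witness}. However,
\[
(r_i/\ell_i)^\gamma\leq(r_i/\ell_i)^{1/2}=\ell_i^{7/2}w\leq w/K.
\]
This contradiction proves the claim.

If $\delta\leq\ell_{4m+1}$, the claim gives $4m+1$ numbers which are not regular,
any two of which differ by a factor greater than $K^4$. Lemma \ref{lem:few}
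excludes this. Hence $\delta>\ell_{4m+1}$.

By (\ref{iter}) and monotonicity of $g$, there is $j_0$, depending only on $p$,
with $\ell_{i+1}\geq g^{\circ j_0}(\ell_i)$. Moreover,
$\ell_0\geq2^{-(1+p)^k}\geq g^{\circ k}(1/2)$, because $\log K=O(k^2\log k)$.
Thus $N_f(\delta)\leq k+j_0(4m_0k+1)$. For small $\delta$ this forces $k>k_0$,
so $k=\#\mathcal{A}$, and the lower bound follows.
\end{proof}

\begin{example}
\label{ex:orders}For $f(u)=|u|^p$ equality holds in (\ref{iter}), so $\kappa$ is
of order $\log\log(1/\delta)$. For $f(u)=e^{-1/|u|}$, $f(0)=0$, the map $g$
becomes $y\mapsto ye^y$ in the variable $y=1/s$. Then $\kappa$ is of order
$\log^*(1/\delta)$, the number of logarithms needed to bring $1/\delta$ below
$1$.
\end{example}

\section{The leading constant for power potentials\label{Section5}}

In this section $f(u)=|u|^p$ and $a>2$, so that $\nu\geq2$. We keep the notation
of Section \ref{Section4} and count more carefully how many cells are needed for
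each scale at which regularity fails.

Let $\mathcal{D}$ be the set of positive numbers of the form $|e-e'|$ with
$e,e'\in E$, or $|v(I)-v(I')|$ with atoms $I,I'$. It has at most $3k^2$ elements.
Arrange them in decreasing order and cut the list wherever the ratio of two
neighbors exceeds $K^4$. The resulting groups, numbered $1,2,\ldots$, are the
\textbf{levels}, and $0$ has level $\infty$. Thus higher levels contain smaller
numbers, and numbers of the same level differ by a factor of at most $K^{12k^2}$.

Write $I\sim_jI'$ if $|v(I)-v(I')|$ has level greater than $j$. This is an
equivalence relation, because the sum of two numbers of level greater than $j$ is
smaller than every number of level at most $j$.

\begin{definition}
A \textbf{cluster of level $j$} consists of atoms $I_0<\cdots<I_\nu$ such that
the distance between $I_0$ and $I_\nu$ has level $j$, all lengths $|I_i|$ have
level at most $j$, and no two of the atoms are equivalent under $\sim_j$.
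\end{definition}

The distance is positive since $\nu\geq2$. Let $j_1<\cdots<j_N$ be the levels at
which clusters occur. Call $i\in\{2,\ldots,N\}$ \textbf{full} if there is a
cluster of level $j_i$ whose atoms are all equivalent under $\sim_{j_{i-1}}$. Let
$N_1$ be the number of full indices and $N_2$ the number of other indices in
$\{2,\ldots,N\}$.

\begin{lemma}
\label{lem:count}One has $\nu N_1+(\nu-1)N_2\leq k$.
\end{lemma}

\begin{proof}
A $j$-chain is an increasing sequence of atoms whose lengths have level at most
$j$ and in which neighbors are inequivalent under $\sim_j$. Neighbors lie in
different cells, and the atoms of a cell are consecutive. Hence a chain has at
most $k$ members. It suffices to show that, for $j'=j_{i-1}$ and $j=j_i$, every
$j'$-chain can be extended to a $j$-chain by at least $\nu-1$ atoms, and by at
least $\nu$ atoms if $i$ is full.

A $j'$-chain is also a $j$-chain. Take a cluster $I_0<\cdots<I_\nu$ of level $j$,
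chosen as in the definition of fullness if $i$ is full. An atom strictly between
$I_0$ and $I_\nu$ has length of level at least $j$, so it is not in the chain.
Let $X$ be the last member with $X\leq I_0$ and $Y$ the first member with
$Y\geq I_\nu$, if they exist. Insert the cluster at this place, omitting $I_0$ if
$X\sim_jI_0$ and omitting $I_\nu$ if $Y\sim_jI_\nu$. The result is a $j$-chain
with at least $\nu-1$ new members.

If $i$ is full, at most one atom is omitted. Otherwise
$X\sim_jI_0\sim_{j'}I_\nu\sim_jY$, hence $X\sim_{j'}Y$, although $X$ and $Y$ are
neighbors in a $j'$-chain.
\end{proof}

Let $\lambda_i$ be the smallest number of level $j_i$, and put $\lambda_0=2b$ and
$\lambda_{N+1}=0$. This sequence is nonincreasing. Let $\sigma_i=\lambda_{i-1}$
if $i\in\{2,\ldots,N\}$ is not full, and $\sigma_i=\lambda_i$ for the remaining
$i\in\{0,\ldots,N\}$. Finally, set $M=K^{13k^2}$ and $p'=p/\gamma$.

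\begin{lemma}
\label{lem:recursion}For $0\leq i\leq N$ one has
$\max(\lambda_{i+1},\delta)\geq M^{-3}\lambda_i\sigma_i^{p'}$.
\end{lemma}

\begin{proof}
Suppose that $s$ is not regular for a set $\mathcal{I}$, and let
$I_0<\cdots<I_\nu$ be the atoms given by Lemma \ref{lem:witness}. The distance
$d$ between $I_0$ and $I_\nu$ satisfies $s/K^2\leq|I_1|\leq d\leq Ks$. The
lengths of the atoms and the differences of their displacements are at least
$s/K^2\geq d/K^3$, so their levels do not exceed that of $d$. Thus
\begin{equation}
\mathcal{I}\text{ contains a cluster of some level }j_n\text{ with }
\lambda_n/M<s<M\lambda_n. \label{loc}
\end{equation}

Apply Proposition \ref{prop:gap} with
\[
r=M\max(\lambda_{i+1},\delta),\qquad\ell=\lambda_i/M,\qquad w=(\sigma_i/K)^p.
\]
These numbers are admissible for large $k_0$, because
$\lambda_i,\sigma_i\leq2b$. If $s\geq r$ in (\ref{loc}), then $n\leq i$ and hence
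$s>\ell$. This proves (i). By the definition of $\sigma_i$, every cluster of
level $j_n$ with $n\leq i$ contains two atoms whose displacements differ by at
least $\sigma_i$. By (\ref{cost}) they cannot both have cost less than $w$. This
proves (ii). We conclude that $r>\ell(w/K)^{1/\gamma}$, and the assertion follows
from $K^{(p+1)/\gamma}\leq M$.
\end{proof}

Combining the two lemmas, we arrive at the main result.

\begin{theorem}
\label{thm:sharp}Consider system (\ref{sys}) with $f(u)=|u|^p$, $p>0$. Let
$\nu=\lceil a\rceil-1$ and $\mu_p=(1+\sqrt{1+4p})/2$. For $\varepsilon>0$ and
$\eta\geq0$ put $\delta=\max(\varepsilon,\eta)$ and $\Lambda=\log\log(1/\delta)$.
There are $c,C,\delta_0>0$, depending only on $a,b,p$, such that the following
holds for $\delta\leq\delta_0$.

(i) For every $a>1$,
\[
c\Lambda\leq\kappa(\varepsilon,\eta)\leq\frac{\nu}{\log(1+p)}\Lambda+C.
\]

(ii) If $a>2$, then
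\[
\kappa(\varepsilon,\eta)\geq
\min\Bigl\{\frac{\nu}{\log(1+p)},\frac{\nu-1}{\log\mu_p}\Bigr\}\Lambda
-C\log\Lambda.
\]

(iii) If $\mu_p^\nu\leq(1+p)^{\nu-1}$, then
\[
\Bigl|\kappa(\varepsilon,\eta)-\frac{\nu}{\log(1+p)}\Lambda\Bigr|
\leq C\log\Lambda.
\]
This condition holds for $p=1$ and $a>4$, for $p=2$ and $a>3$, and for every
$p>0$ if $a$ is large enough.
\end{theorem}

\begin{proof}
Assertion (i) follows from Corollary \ref{cor:upper}, Theorem \ref{thm:order} and
Example \ref{ex:orders}.

For (ii), let $n\in\{0,\ldots,N\}$ be the last index with $\lambda_n>\delta$. Put
\[
t_i=\log\frac{M^{1+3/p}}{\lambda_i}\quad(0\leq i\leq n),\qquad
t_{n+1}=\log\frac{M^{1+3/p}}{\delta}.
\]
These numbers are positive, and $t_0=O(k^4\log k)$. Since $p'(1+3/p)\geq3$, Lemma
\ref{lem:recursion} gives for $0\leq i\leq n$
\[
t_{i+1}\leq t_i+p'\log\frac{M^{1+3/p}}{\sigma_i}.
\]
Hence $t_{i+1}\leq(1+p')t_i$ for all these $i$, and
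$t_{i+1}\leq t_i+p't_{i-1}$ if $i\geq2$ is not full.

Let $\mu=\mu_{p'}>1$, so that $\mu(\mu-1)=p'$, and put
$y_i=t_{i+1}+(\mu-1)t_i$. Then $y_i\leq(1+p')y_{i-1}$ for $1\leq i\leq n$. If
$i\geq2$ is not full, we have the better estimate
\[
y_i\leq\mu t_i+p't_{i-1}=\mu y_{i-1}.
\]
It follows that
\[
\log(1/\delta)\leq y_n\leq y_0(1+p')^{N_1+1}\mu^{N_2}.
\]
Now $y_0=O(k^4\log k)$, $p'=p+O(1/k)$ and $N_1,N_2\leq k$. Denote the minimum in
(ii) by $c_*$. Taking logarithms and using Lemma \ref{lem:count}, we obtain
\[
\Lambda\leq N_1\log(1+p)+N_2\log\mu_p+O(\log k)\leq k/c_*+O(\log k).
\]
For small $\delta$ this forces $k=\#\mathcal{A}$. If $k<c_*\Lambda$, the error
term is $O(\log\Lambda)$. This proves (ii).

The condition in (iii) implies $\nu\geq2$ and says that $c_*=\nu/\log(1+p)$. So
the estimate follows from (i) and (ii). Since $\mu_p<1+p$, the condition holds
for large $\nu$ and persists when $\nu$ increases. Finally, $\mu_1^4<7<2^3$ and
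$\mu_2^3=8<3^2$.
\end{proof}

\begin{example}
Take $a=5$ and $f(u)=|u|$ in \cite[Example 18]{CSC19}. By Theorem
\ref{thm:sharp}(iii), the infimum of the feedback pressures of all partitions
with at most $k$ intervals is
\[
\log5+\exp\bigl(-2^{k/4+O(\log k)}\bigr)\quad\text{as }k\to\infty.
\]
The partitions of Proposition \ref{prop:nested}, which have $\tau=1$, achieve
this rate.
\end{example}

\begin{remark}
If the condition in Theorem \ref{thm:sharp}(iii) fails, the results above
determine the order of $\kappa$ but not its leading constant. The proofs use the
order of the real line, and we make no claim about higher dimensions.
\end{remark}

\end{document}
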